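# Learning Lifted STRIPS Models from Opaque Action Tokens: A Polynomial-Time Solution for Bounded, Well-Formed Domains with Exchangeable Objects

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that learn lifted STRIPS domains from action traces are given action names and arguments, and hence the objects. We consider traces in which each ground action is replaced by an arbitrary token of its own, so that no states, predicates, action names, arguments, or objects are observed. We assume that the hidden domain is well-formed and of bounded size, and that the distribution of traces is *exchangeable*, meaning unchanged by permuting objects of the same type. We prove that a lifted domain, a set of objects, and a dictionary from tokens to ground actions can then be learned in polynomial time from random walks alone. With high probability, the learned model accepts a fresh walk and correctly predicts, at each step, which of the actions seen so far are applicable. For any exchangeable source, not only random walks, we learn a polynomial-size list of lifted models that is jointly sound and approximately complete. If the trace statistics have few symmetries besides object permutations, as in Blocksworld, the hidden dictionary is recovered up to renaming. Without exchangeability, learning is NP-hard for a fixed domain with four schemas. The degrees of the polynomials depend on the size bound.

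## Introduction

Gösgens, Jansen, and Geffner (2025) showed that the predicates of a planning domain need not be supplied to a learner. Their algorithm, SIFT, invents them from sequences of actions such as $stack(a,b)$. Such an input, however, already contains much of the first-order representation. Someone has decided what the objects are, which actions share a schema, and which objects each action involves. An agent that sees its actions as the numbers $1,\dots,M$ has none of this information.

This paper shows that this part of the representation can be learned too. The input consists of positive traces over opaque tokens, one token per ground action. The hidden domain is *well-formed*, as in SIFT, and the numbers of schemas, arguments, and preconditions are bounded by a constant. The number of objects is unknown and unbounded. The traces are *exchangeable*: the process that generates them does not favor one object over another of the same type. The results are as follows.

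1. From random walks, one lifted model with small prediction error is learnable in polynomial time, whether or not the hidden objects are identifiable (Theorem 4).
2. From any exchangeable source, a list of lifted models is learnable that jointly accepts most observed behavior and no impossible behavior (Theorem 13).
3. Under a rigidity condition, the objects, action names, and arguments are recovered up to renaming (Theorem 15).
4. Without exchangeability, the first two results fail unless $\mathrm{RP}=\mathrm{NP}$ (Theorem 16).

To our knowledge, these are the first polynomial-time guarantees for learning lifted STRIPS models when neither states nor objects are observed. The difficulty is that even a known domain leaves $M!$ ways to read the tokens. Well-formedness implies that the quality of a reading can be certified by statistics of a few trace positions. Exchangeability implies that these statistics take only a few values. Together they reduce learning to a tractable isomorphism problem.

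We start with an example, related work, and background. We then state the learning task, develop the method, and turn to generalization and hardness. Proofs are in the appendix.

## Preview

Suppose that random walks in Blocksworld, with $n\ge 12$ blocks, are logged as sequences like

$$17,\ 203,\ 88,\ 5,\ 140,\ \dots$$

With enough data, we know which tokens can directly follow which. This relation already determines the blocks.

- The tokens for $pickup(x)$ and $unstack(x,y)$ have $n$ successors. Those for $putdown(x)$ have $n^2-2n+2$, and those for $stack(x,y)$ have $(n-2)^2+1$.
- Two tokens of the first kind have the same successors exactly when they lift the same block. This gives $n$ classes, one per block $x$. The successors of a class are the tokens that place $x$.
- For $stack(x,y)$, the block $y$ is the only one that no successor lifts, and $unstack(x,y)$ is the only successor that lifts $x$.

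This reasoning is specific to Blocksworld. In other domains, successors may reveal little, and many readings may fit the data equally well. A general method must answer two questions:

1. Which statistics are enough to certify a reading?
2. How can a reading that fits them be found efficiently?

## Related Work

**Traces with arguments:** LOCM (Cresswell, McCluskey, and West 2013) and SIFT learn from action names and full argument lists. SYNTH (Jansen, Gösgens, and Geffner 2025) and DIAS (Reiter, Gebler, and Geffner 2026) recover missing arguments from observed relational states. SIFT+ (Gösgens, Jansen, and Geffner 2026) needs no states in strongly connected, acyclic domains, but it observes the action names and selected arguments. In all of these, objects appear in the input. Our setting is incomparable with those that omit arguments: a token determines the whole ground action but displays no part of it.

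**SAT:** Bonet and Geffner (2020) and Rodriguez et al. (2021) pursue the goal closest to ours, as they also invent the objects. They apply combinatorial solvers to state graphs, which can be exponentially large in the number of objects.

**Deep learning:** Núñez-Molina, Gómez, and Geffner (2025) train transformers on positive and negative token sequences, and Asai et al. (2022) learn from images. Both obtain propositional models. Any propositional model can be made formally lifted by using its atoms and actions as objects (Haslum and Corrêa 2024). We exclude this shortcut by requiring a bijection between the tokens and *all* groundings of a bounded STRIPS domain.

**Petri nets:** Our Lemma 5 is a form of the state equation used in net synthesis. Badouel, Bernardinello, and Darondeau (1997) proved that synthesizing elementary nets is NP-complete, and our hardness result is in the same spirit.

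**Isomorphism:** Cherlin and Hrushovski (2003) treat finite structures with boundedly many orbits on 4-tuples, including their isomorphism problem, using the classification of finite simple groups. Our templates are a special case, and we do not claim the tractability of their isomorphism problem as new. We give an elementary proof of the version needed here. It combines counting types (Cai, Fürer, and Immerman 1992), the enumeration idea of Ahlbrandt and Ziegler (1986), and the link between VC dimension and polynomial degree (Frankl and Pach 1983; Smolensky 1997).

## Background

We use typed STRIPS with negation. A *signature* lists action names and their argument types. Each type $t$ occurs in some name and has its own objects $O_t=\{1,\dots,n_t\}$. A *ground action* applies a name to distinct objects of the right types. We write $A$ for the set of all ground actions and require at least one per name. The group $G=\prod_t \mathrm{Sym}(O_t)$ acts faithfully on $A$ by permuting objects.

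A *domain* $D$ gives each name a schema, whose preconditions and effects are consistent sets of literals. The arguments of a literal are distinct arguments of the schema. Actions with repeated objects can be given separate schemas, and constants can be compiled into the action and predicate names. A *state* assigns a value in $\{0,1\}$ to every ground atom, including static ones.

A domain is *well-formed* if the complement of each effect is a precondition of the same schema. It has *size at most* $b$ if it has at most $b$ schemas, each with at most $b$ arguments and $b$ preconditions. Up to renaming, there are finitely many such domains.

## Formulation

**Assumption 1.** The hidden domain is well-formed and has size at most $b$, for a known constant $b\ge1$.

### Tokens and Models

The learner knows an alphabet $\Sigma$ of $M$ tokens.

**Definition 1 (Models).** A *model* $h=\langle D,O,\lambda\rangle$ consists of a well-formed domain $D$ of size at most $b$, objects $O$, and a bijection $\lambda:\Sigma\to A$ called the *dictionary*. The model *accepts* a token sequence if the corresponding actions can be executed from some state. The set of accepted sequences is $L(h)$.

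The hidden model is $h^*$. Through its dictionary, its group $G$ acts on $\Sigma$.

### Sources

**Definition 2 (Sources).** A *source* draws an initial state of $h^*$, executes at most $\ell$ actions, and outputs their tokens $w=w_1w_2\cdots$. It is *$\rho$-exploring* if, whenever it takes a step, each applicable action has probability at least $\rho$, given the initial state and the previous steps.

Uniform random walks are $1/M$-exploring. Walks may stop early, for example at dead ends. The learner receives independent traces, all written with the same dictionary.

**Assumption 2.** The source is *exchangeable*: $w$ and $\pi(w)$ have the same distribution for every $\pi\in G$.

Uniform random walks are exchangeable whenever the distribution of initial states is invariant under $G$. One example is the stationary walk in a single Blocksworld instance. Another, available in every domain, draws a new instance for each trace from a generator that assigns the object names at random. The static relations of these instances can be arbitrary. A single instance with a large irregular map is generally not covered.

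### Verification

Whether an unseen action is applicable may depend on parts of the initial state that the trace has not revealed. As in the verification of SIFT, we therefore test actions that occur in the trace.

**Definition 3 (Error).** The *tests* of a trace $w$ are the sequences $w_1\cdots w_{j-1}w_i$, one for each pair $i<j\le |w|$. A model $h$ *passes* on $w$ if it accepts $w$ and agrees with $h^*$ on every test. Its *error* $\mathrm{err}(h)$ is the probability that it does not pass on a fresh trace.

By Lemma 5 below, $h^*$ accepts the test $(i,j)$ exactly when $w_i$ is applicable in the actual state before step $j$. The learner is never told the outcome of a test.

**Theorem 4 (Learning from tokens).** *For every $b$ there is a learner with the following guarantee under Assumptions 1 and 2. Given $\Sigma,\ell,\rho,\varepsilon,\delta$ and traces from a $\rho$-exploring source, it outputs, with probability at least $1-\delta$, a model $h$ with $\mathrm{err}(h)\le\varepsilon$. Its running time and number of traces are polynomial in $M$, $\ell$, $1/\rho$, $1/\varepsilon$, and $\log(1/\delta)$.*

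The learner colors tuples of tokens by their statistics, finds dictionaries that fit the colors, and then selects a domain. The next three sections describe these steps.

## Token Statistics

Fix a model $h$. For a token $u$, let $At(u)$ be the atoms in its precondition, and let $pre_e(u)$ be the value it requires of $e\in At(u)$. Let $x_e(u)$ be $1$ if $u$ adds $e$, $-1$ if it deletes $e$, and $0$ otherwise. For a sequence $w$, put

$$\Delta_e(i,j)=\sum_{i\le p<j}x_e(w_p).$$

**Lemma 5 (Counting).** *(a) $w\in L(h)$ iff $pre_e(w_i)+\Delta_e(i,j)=pre_e(w_j)$ for all $i<j$ and $e\in At(w_i)\cap At(w_j)$. (b) After any execution of $w_1\cdots w_{j-1}$, an action $w_i$ with $i<j$ is applicable iff $\Delta_e(i,j)=0$ for all $e\in At(w_i)$.*

This suggests two functions of a sequence:

$$Q_h(w)=\sum_{i<j\le|w|}\ \sum_{e\in At(w_i)\cap At(w_j)}\big(pre_e(w_i)-pre_e(w_j)+\Delta_e(i,j)\big)^2,$$

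$$R_h(w)=\sum_{i<j\le|w|}\ \prod_{e\in At(w_i)}\big(1-\Delta_e(i,j)^2\big).$$

The first is $0$ on $L(h)$ and at least $1$ elsewhere. The second, for $w\in L(h)$, counts the tests that $h$ accepts. After expansion, each term of either function involves at most $c=2b+2$ positions.

**Definition 6 (Statistics).** For $I\in\{1,\dots,\ell\}^c$ and $\mathbf u\in\Sigma^c$, let $m_I(\mathbf u)=\Pr[w_I=\mathbf u]$, where the event is false if a position in $I$ exceeds $|w|$. Let $m(\mathbf u)$ be the vector of these numbers over all $I$.

Sample estimates of $m$ are only approximately symmetric. They can be rounded to an exactly symmetric coloring, because the number of $G$-orbits on $\Sigma^c$ is at most a constant $K=K(b)$.

**Lemma 7 (Colors).** *Under Assumptions 1 and 2, in time polynomial in $M$, $\ell$, $1/\eta$, and $\log(1/\delta)$, one can compute estimates $\hat m$ and a coloring $\chi$ of $\Sigma^c$ such that, with probability at least $1-\delta$:*

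- *every estimate is within $\eta$ of its true value;*
- *$\chi$ is invariant under $G$;*
- *$\chi(\mathbf u)=\chi(\mathbf v)$ implies $\|m(\mathbf u)-m(\mathbf v)\|_\infty\le\eta$.*

Let $\Gamma$ be the group of token permutations that preserve $\chi$. It contains $G$ and may be much larger. For $\gamma\in\Gamma$, let $h\gamma$ be the model $h$ with its dictionary replaced by $\lambda\circ\gamma$. Put $B=b(\ell M)^c$.

**Lemma 8 (Transfer).** *Each of $Q_h$ and $R_h$ is a linear combination of the indicators $[w_I=\mathbf u]$, with integer coefficients that are computable in polynomial time and whose absolute values sum to at most $B$. If the conclusions of Lemma 7 hold and $\gamma\in\Gamma$, then*

$$|\mathbb E\,Q_{h\gamma}-\mathbb E\,Q_h|\le B\eta,\qquad |\mathbb E\,R_{h\gamma}-\mathbb E\,R_h|\le B\eta .$$

It will therefore suffice to find the hidden dictionary up to an element of $\Gamma$.

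## From Colors to Dictionaries

**Definition 9 (Templates).** A *template* consists of a signature with at most $b$ names of arity at most $b$, the numbers of objects, and a coloring of $A^c$ that is invariant under object permutations.

There are $O(M^{b^2})$ templates with $M$ ground actions and colors in $\{1,\dots,K\}$. Indeed, there are at most $b^2$ types, each has at most $M$ objects, and a coloring picks one color per orbit. The hidden dictionary is an isomorphism from $(\Sigma,\chi)$ to one of these templates.

To find isomorphisms, we use counting types. For a tuple $s$ in a colored set $A$, let $tp_0(s)$ record which entries are equal and the color of every $c$-tuple formed from its entries. Let $tp_{q+1}(s)$ consist of $tp_q(s)$ and the multiset of the values $tp_q(sv)$ for $v\in A$. For fixed $k$, the values $tp_k$ of all $k$-tuples can be computed in time $M^{O(k)}$.

Order the ground actions of a template by name and then lexicographically by arguments.

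**Theorem 10 (Extension).** *For every $b$ there is $k\ge c$ such that, in every template, any map from an initial segment of $A$ into $A$ that preserves $tp_k$ of all $k$-tuples, with repetitions allowed, extends to an automorphism.*

Thus tokens can be assigned to ground actions in this order, using local checks only and without backtracking.

**Theorem 11 (Deciphering).** *For fixed $b$, one can decide in polynomial time whether $(\Sigma,\chi)$ is isomorphic to a given template. If it is, one can also compute an isomorphism and generators of $\Gamma$.*

The *candidates* are obtained by taking one isomorphism for each matching template and pairing it with every well-formed domain of size at most $b$ over that signature. There are polynomially many. When the conclusions of Lemma 7 hold, one of them is

$$h^\circ=h^*\gamma\quad\text{for some }\gamma\in\Gamma .$$

## From Dictionaries to Domains

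A model without preconditions accepts every trace, so the learner must also prefer restrictive models. Let $N_h(w)$ be the number of tests of $w$ that $h$ accepts. With $\Lambda=3\ell^2/\rho$, define

$$\mathrm{loss}(h)=\Lambda\Pr[w\notin L(h)]+\mathbb E\,N_h .$$

This quantity can be estimated from positive traces.

**Lemma 12 (Loss).** *For a $\rho$-exploring source, every model satisfies $\mathrm{err}(h)\le \mathrm{loss}(h)-\mathrm{loss}(h^*)$.*

The intuition is that a model which accepts almost all random walks must accept almost all true tests. If it accepts no more tests overall than $h^*$ does, it has little room for false ones. The learner of Theorem 4 returns the candidate with the least estimated loss.

### Sound Models

A planner may exploit even rare errors, so a one-sided guarantee is also useful. It needs no exploration assumption.

**Theorem 13 (Soundness).** *Under Assumptions 1 and 2, in time polynomial in $M$, $\ell$, $1/\varepsilon$, and $\log(1/\delta)$, one can learn a list of at most $B$ models such that, with probability at least $1-\delta$, the set $L$ of sequences accepted by all of them satisfies*

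$$L\subseteq L(h^*)\qquad\text{and}\qquad \Pr[w\in L]\ge1-\varepsilon .$$

The list can be used as one well-formed propositional model, with a separate copy of the atoms of each member. Suppose that $w$ has been executed, that a plan $w'$ uses only tokens of $w$, and that $ww'\in L$. Then $w'$ can really be executed next, since $w$ fixes the current value of every atom that $w'$ needs.

**Example.** The list cannot always be replaced by one bounded model. Let $on(x)$ turn a nullary atom $p$ from false to true, and let $off(x)$ do the reverse. The source picks one of $n$ objects and outputs $on(x)\,off(x)$ or $off(x)\,on(x)$, all uniformly. Swapping the two tokens of any object leaves the data distribution unchanged, which gives $2^n$ indistinguishable dictionaries.

Take $\varepsilon=\delta=1/4$. Some output of a successful learner must work for more than half of these dictionaries. It rejects every $on(x)\,off(y)$ with $x\ne y$, because that sequence is valid for exactly half of them. It also accepts $on(x)\,off(x)$ for at least $n/2$ objects.

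Suppose this output has at most $d$ preconditions per action. For each of those objects, consider the states that can result from $on(x)$ and in which $off(x)$ is applicable. These sets are disjoint, and each contains at least a fraction $4^{-d}$ of all states. Hence $4^d\ge n/2$.

## Generalization

The hidden dictionary cannot always be recovered. If a token permutation $\gamma$ preserves the trace distribution, then $h^*$ and $h^*\gamma$ explain the same data. The next condition limits such symmetries.

**Definition 14 (Rigidity).** Let $n_0\ge b+7$. A source is *$(\eta,n_0)$-rigid* if every type has at least $n_0$ objects, and fewer than $n_0|G|$ token permutations $\gamma$ satisfy $\|m(\gamma\mathbf u)-m(\mathbf u)\|_\infty\le\eta$ for all $\mathbf u$.

The factor $n_0$ allows a few extra symmetries, such as the reflections of a small fixed map.

**Theorem 15 (Exact recovery).** *Under Assumptions 1 and 2, given $\eta$, $n_0$, and traces from an $(\eta,n_0)$-rigid source, the hidden dictionary can be recovered with probability at least $1-\delta$, in time polynomial in $M$, $\ell$, $1/\eta$, and $\log(1/\delta)$. Recovery is up to renaming types, objects, and action names, and reordering the arguments of each name.*

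The decoded traces are then the original ones up to renaming. Whatever SIFT would learn from the original traces, including a domain that is correct on all larger instances, can therefore be learned from the tokens.

**Example.** Well-formed Blocksworld has size at most $5$. Consider its stationary uniform walk, with $n\ge12$ and $\ell\ge2$, and let $uv$ be a pair of actions that can occur consecutively. From any state, a bounded number of steps puts four blocks alone on the table, arranges them, and executes a renamed copy of $uv$. By stationarity and exchangeability, the walk starts with $uv$ with probability at least $n^{-O(1)}$.

For $\eta$ below this bound, every permutation in Definition 14 preserves the successor relation. By the Preview, it is then a permutation of blocks. The source is thus $(n^{-O(1)},12)$-rigid, and Blocksworld is deciphered from polynomially many traces of length two.

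## Hardness Without Exchangeability

**Theorem 16 (Hardness).** *Unless $\mathrm{RP}=\mathrm{NP}$, Theorems 4 and 13 fail without Assumption 2. This holds for one fixed domain of size $4$ and uniform random walks of length $5$, even if the learner may output any well-formed propositional STRIPS model.*

The bound on the domain size therefore does not by itself make learning tractable.

## Discussion

For bounded, well-formed domains and exchangeable random walks, an accurate lifted model can be learned in polynomial time from uninterpreted tokens. Under rigidity, the hidden objects themselves can be recovered.

The results are theoretical, and the method has not been implemented. Its sample size grows as $(\ell M)^{O(b)}$. Its running time also depends on the constant $k$ of Theorem 10, for which the proof gives no explicit bound. Using the isomorphism algorithm of Babai (2016) in place of Theorem 11 avoids this constant, at quasi-polynomial cost. Three questions remain open: how $k$ grows with $b$, whether well-formedness can be dropped, and whether single instances with structured maps, such as large grids, can be handled.

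## References

Ahlbrandt, G.; and Ziegler, M. 1986. Quasi finitely axiomatizable totally categorical theories. *Annals of Pure and Applied Logic* 30.

Asai, M.; Kajino, H.; Fukunaga, A.; and Muise, C. 2022. Classical planning in deep latent space. *JAIR* 74.

Babai, L. 2016. Graph isomorphism in quasipolynomial time. *STOC*.

Badouel, E.; Bernardinello, L.; and Darondeau, P. 1997. The synthesis problem for elementary net systems is NP-complete. *Theoretical Computer Science* 186.

Bonet, B.; and Geffner, H. 2020. Learning first-order symbolic representations for planning from the structure of the state space. *ECAI*.

Cai, J.-Y.; Fürer, M.; and Immerman, N. 1992. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12.

Cherlin, G.; and Hrushovski, E. 2003. *Finite Structures with Few Types*. Princeton University Press.

Cresswell, S.; McCluskey, T. L.; and West, M. 2013. Acquiring planning domain models using LOCM. *Knowledge Engineering Review* 28.

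Frankl, P.; and Pach, J. 1983. On the number of sets in a null t-design. *European Journal of Combinatorics* 4.

Gösgens, J.; Jansen, N.; and Geffner, H. 2025. Learning lifted STRIPS models from action traces alone: A simple, general, and scalable solution. *ICAPS*. arXiv:2411.14995.

Gösgens, J.; Jansen, N.; and Geffner, H. 2026. Learning lifted action models from traces with minimal information about actions and states. arXiv:2605.18627.

Haslum, P.; and Corrêa, A. B. 2024. The universal PDDL domain. arXiv:2411.08040.

Jansen, N.; Gösgens, J.; and Geffner, H. 2025. Learning lifted action models from traces of incomplete actions and states. arXiv:2508.21449.

Núñez-Molina, C.; Gómez, V.; and Geffner, H. 2025. From next token prediction to (STRIPS) world models. arXiv:2509.13389.

Reiter, J.; Gebler, J. E.; and Geffner, H. 2026. Differentiable learning of lifted action schemas for classical planning. arXiv:2605.13282.

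Rodriguez, I. D.; Bonet, B.; Romero, J.; and Geffner, H. 2021. Learning first-order representations for planning from black-box states: New results. *KR*.

Schaefer, T. J. 1978. The complexity of satisfiability problems. *STOC*.

Smolensky, R. 1997. Well-known bound for the VC-dimension made easy. *Computational Complexity* 6.

## Appendix

**Proof of Lemma 5.** By well-formedness, executing $u$ changes the value of $e$ by exactly $x_e(u)$. This gives (b) and the necessity in (a).

For sufficiency, start each atom at the value required by the first action that has it in its precondition. Suppose $w_1\cdots w_{j-1}$ has been executed. Let $e\in At(w_j)$, and let $i\le j$ be the first position with $e\in At(w_i)$. No action before position $i$ changes $e$, so its current value is $pre_e(w_i)+\Delta_e(i,j)=pre_e(w_j)$. Hence $w_j$ is applicable. ∎

**Proof of Lemma 7.** Put $\alpha=\eta/(4K)$. By Hoeffding's inequality, $O(\alpha^{-2}\log(2(\ell M)^c/\delta))$ traces estimate all statistics within $\alpha$, with probability at least $1-\delta$. Assume they do. Link $\mathbf u$ and $\mathbf v$ if $\|\hat m(\mathbf u)-\hat m(\mathbf v)\|_\infty\le2\alpha$, and use the connected components as colors.

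By exchangeability, $m$ is constant on each $G$-orbit. Tuples in one orbit are therefore linked, so $\chi$ is invariant. Linked tuples have true distance at most $4\alpha$. After contracting the orbits, a component has at most $K$ nodes. Any two of its tuples thus have true distance at most $4\alpha K=\eta$. ∎

The learners below stop with an arbitrary output if there are more than $K$ colors or no suitable template. This can happen only when the estimates fail.

**Proof of Lemma 8.** Index each atom $e$ by its place among the at most $b$ preconditions of $w_i$.

In $Q_h$, the expression being squared has at most $\ell$ summands in $\{-1,0,1\}$. Expanding gives at most $b\ell^4$ terms, each depending on at most four positions. In $R_h$, each of at most $b$ factors has at most $\ell^2$ summands. Expanding gives at most $\ell^{2b+2}$ terms, each depending on $i$, $j$, and at most $2b$ other positions.

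Every term has values in $\{-1,0,1\}$ and is taken to be zero if one of its positions is absent. It is therefore a signed sum of at most $M^c$ indicators. This gives the bound $B$.

Finally, $Q_{h\gamma}(w)=Q_h(\gamma w)$, and likewise for $R$. In the expectation, passing from $h$ to $h\gamma$ replaces each $m_I(\mathbf u)$ by $m_I(\gamma^{-1}\mathbf u)$. These differ by at most $\eta$, since the two tuples have the same color. ∎

**Proof of Theorem 10.** Types are preserved by isomorphisms. By induction on $q$, equality of $tp_q$ is also preserved when entries are deleted, repeated, or reordered in the same way in both tuples. In particular, a counterexample for $k$ is also one for smaller values of $k$.

Suppose the theorem fails. For each $j\ge c$, take a template $A_j$ and a map $g_j$ that form a counterexample for $k=j$. After passing to a subsequence and renumbering, the signature is fixed and each $n_t$ is either constant or strictly increasing. The sets $A_j$ are then nested. Let $A_\infty$ be their union.

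By a diagonal argument, we may also assume that for each $q$ and each pair of tuples $s,s'$ over $A_\infty$, the statement "$tp_q(s)=tp_q(s')$ in $A_j$" is eventually true or eventually false. Write $s\equiv s'$ if it is eventually true for every $q$.

The *shape* of a tuple records its action names and which argument positions hold the same object. Tuples of $A_j$ with the same shape differ by an object permutation, and each length has finitely many shapes. This gives three facts.

- **(F1)** Tuples of the same shape are equivalent, and equivalence passes to corresponding subtuples.
- **(F2)** Fix a length and any sufficiently large $q$. For all large $j$, two tuples of that length in $A_j$ are equivalent iff they have the same $tp_q$.
- **(F3)** Fix a length. For all large $j$, whenever $s\equiv s'$ are tuples of that length in $A_j$, there is a permutation $\beta$ of $A_j$ with $sv\equiv s'\beta(v)$ for all $v\in A_j$.

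For (F2), take $q$ large enough to eventually separate each of the finitely many inequivalent pairs of shapes. For (F3), apply (F2) to $tp_{q+1}$ at the given length and to $tp_q$ at the next length.

For $u\in A_j$, let $P_j(u)$ be the tuple of elements of $A_j$ that precede $u$.

*Step 1: There is $r$ such that, for all $j$, $u\in A_j$, and $v\in A_\infty$, if $Su\equiv Sv$ for every subtuple $S$ of $P_j(u)$ of length at most $r$, then $P_j(u)\,u\equiv P_j(u)\,v$.*

Otherwise, choose triples $(j_i,u_i,v_i)$ for $i=1,2,\dots$, with $P_i=P_{j_i}(u_i)$, such that $P_iu_i\not\equiv P_iv_i$, but $Su_i\equiv Sv_i$ for all subtuples $S$ of $P_i$ of length at most $\max_{i'<i}|P_{i'}|$.

In each type, mark the arguments of $u_i$, the arguments of $v_i$, and the last object of $A_{j_i}$. Pass to a subsequence in which the following are fixed: the action names, the relative order of the marks including coincidences, and the marks themselves in the types of constant size.

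Record the gaps between consecutive marks in each type, starting from $0$. By Dickson's lemma, every infinite sequence of vectors of natural numbers of a fixed dimension has a term that is coordinatewise at most a later term. So there are $i'<i$ such that every gap for $i'$ is at most the corresponding gap for $i$.

Hence there is a map $\pi$ on objects, strictly increasing in each type, that takes the marks for $i'$ to those for $i$. It preserves shapes and the order of ground actions, and it maps $A_{j_{i'}}$ into $A_{j_i}$. Thus $\pi P_{i'}$ is a subtuple of $P_i$ of length $|P_{i'}|$, and

$$P_{i'}u_{i'}\equiv(\pi P_{i'})\,u_i\equiv(\pi P_{i'})\,v_i\equiv P_{i'}v_{i'} .$$

This is a contradiction.

For the next two steps, let $u\in A_j$ and $P=P_j(u)$, and let $g$ map $P$ into $A_j$ with $P\equiv gP$. Call $v\in A_j$ a *match* if $Su\equiv(gS)v$ for every subtuple $S$ of $P$ of length at most $r$.

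*Step 2: Every match $v$ satisfies $Pu\equiv(gP)v$.*

By (F3), applied in a sufficiently large template, there is $v'\in A_\infty$ with $(gP)v\equiv Pv'$. For subtuples $S$ of length at most $r$ we get $Su\equiv(gS)v\equiv Sv'$. Step 1 then gives $Pu\equiv Pv'\equiv(gP)v$.

*Step 3: For all large $j$, a match exists for every such $u$ and $g$.*

Introduce one coordinate for each pair $(S,C)$, where $S$ is a subtuple of $P$ of length at most $r$ and $C$ is an equivalence class of tuples of length $|S|+1$. For $v\in A_j$, define Boolean vectors

$$z(v)_{S,C}=[\,Sv\in C\,],\qquad z'(v)_{S,C}=[\,(gS)v\in C\,].$$

Let $Z$ be the set of all these vectors.

Any $a$ coordinates involve at most $arb$ objects in the tuples $S$. The values of $z(v)$ on them are determined by the name of $v$ and by which of these objects, if any, fills each argument of $v$. The same holds for $z'$ with the tuples $gS$. So $Z$ shows at most $2b(arb+1)^b$ patterns on any $a$ coordinates. Choose $d$, depending only on $b$ and $r$, so that this number is less than $2^a$ for $a=d+1$.

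On any $d+1$ coordinates, some pattern is then missing from $Z$. The indicator of that pattern is a product of factors $z_i$ or $1-z_i$, and it vanishes on $Z$. Expanding it expresses the product of these coordinates, on $Z$, by monomials of lower degree. By repeating this reduction, every real function on $Z$ can be written as a polynomial of degree at most $d$.

A monomial of degree at most $d$ refers to a tuple $T$ of at most $dr$ entries of $P$, and $T\equiv gT$. By (F3), its sum over the vectors $z(v)$ equals its sum over the vectors $z'(v)$, once $j$ exceeds a threshold independent of $u$ and $g$. Hence

$$\sum_{v\in A_j}f(z(v))=\sum_{v\in A_j}f(z'(v))$$

for every function $f$ on $Z$. Take $f$ to be the indicator of $z(u)$. The left side is positive, so $z'(v)=z(u)$ for some $v$. This $v$ is a match.

*Conclusion.* For large $j$, the map $g_j$ preserves the equivalence classes of tuples of length at most $r+1$, by (F2). By Step 2 and induction along the order, the domain of $g_j$, as a tuple, is equivalent to its image. Steps 3 and 2 extend $g_j$ to all of $A_j$ with the same property. For large $j$, equivalent $c$-tuples have the same $tp_0$ in $A_j$. The extension is therefore injective and preserves colors. It is an automorphism, contrary to the choice of $g_j$. ∎

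**Proof of Theorem 11.** Reject if $|A|\ne M$. Otherwise, compute $tp_k$ in both structures, with $k$ from Theorem 10. Process the ground actions $u_1<\dots<u_M$ in order. Give each one any image in $\Sigma$ for which the partial map preserves $tp_k$ of all $k$-tuples. A completed map is an isomorphism.

Conversely, suppose an isomorphism $\varphi:A\to\Sigma$ exists. For each partial map $g$ constructed, $\varphi^{-1}g$ extends to an automorphism by Theorem 10. So $g$ extends to an isomorphism, and the procedure cannot get stuck.

To obtain generators, consider for each $i$ and $v\in A$ the map that fixes $u_1,\dots,u_{i-1}$ and sends $u_i$ to $v$. If it preserves types, complete it in the same way. This yields coset representatives for the whole chain of pointwise stabilizers, and they generate the automorphism group of the template. Conjugating them by the isomorphism gives generators of $\Gamma$. ∎

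**Proof of Lemma 12.** Let $\theta=\Pr[w\notin L(h)]$. Let $F^-(w)$ count the tests accepted by $h^*$ but not by $h$, and let $F^+(w)$ count those accepted by $h$ but not by $h^*$.

Fix $i<j$. Suppose $p$ is a prefix of length $j-1$ with $p\,p_i\in L(h^*)\setminus L(h)$. By Lemma 5(b), $p_i$ is applicable after every execution of $p$. Hence

$$\Pr[w\text{ starts with }p\,p_i]\ \ge\ \rho\,\Pr[w\text{ starts with }p\text{ and }|w|\ge j].$$

The events on the left are disjoint for different $p$. Each implies $w\notin L(h)$, because $L(h)$ is closed under prefixes. Summing over $p$, and then over $i$ and $j$, gives $\mathbb E F^-\le\ell^2\theta/\rho$. Since $F^+-F^-=N_h-N_{h^*}$,

$$\mathrm{err}(h)\le\theta+\mathbb EF^-+\mathbb EF^+\le\Big(1+\frac{2\ell^2}{\rho}\Big)\theta+\mathbb EN_h-\mathbb EN_{h^*}.$$

The claim follows from $1+2\ell^2/\rho\le\Lambda$ and $\mathrm{loss}(h^*)=\mathbb EN_{h^*}$. ∎

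**Proof of Theorem 4.** Apply Lemma 7 with failure probability $\delta/2$ and

$$\eta=\frac{\varepsilon}{2B(\Lambda+3B)} .$$

Compute the candidates by Theorem 11, and consider the candidate $h^\circ=h^*\gamma$. Since $\mathbb EQ_{h^*}=0$, Lemma 8 gives

$$\Pr[w\notin L(h^\circ)]\le\mathbb EQ_{h^\circ}\le B\eta .$$

On $L(h^\circ)$ we have $N_{h^\circ}=R_{h^\circ}$. Elsewhere they differ by at most $\ell^2+B\le2B$. Using Lemma 8 again, together with $\mathbb ER_{h^*}=\mathbb EN_{h^*}$,

$$\mathbb EN_{h^\circ}\le\mathbb ER_{h^\circ}+2B^2\eta\le\mathbb EN_{h^*}+3B^2\eta .$$

Thus $\mathrm{loss}(h^\circ)-\mathrm{loss}(h^*)\le(\Lambda+3B)B\eta=\varepsilon/2$.

Each loss is the expectation of a quantity in $[0,\Lambda+\ell^2]$ that Lemma 5 lets us compute in polynomial time. A fresh sample of polynomial size therefore estimates the losses of all candidates within $\varepsilon/4$, with probability at least $1-\delta/2$. The candidate with the least estimate has loss at most $\mathrm{loss}(h^*)+\varepsilon$. By Lemma 12, its error is at most $\varepsilon$. ∎

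**Proof of Theorem 13.** Apply Lemma 7 with $\eta=\varepsilon/(4B^2)$. For each candidate $h$, estimate $\mathbb EQ_h$ by substituting $\hat m$ in the expansion of Lemma 8. The estimate is off by at most $B\eta$. Keep $h$ if the estimate is at most $2B\eta$. Then $h^\circ$ is kept, and $\mathbb EQ_{h\gamma}\le4B\eta$ for every kept $h$ and every $\gamma\in\Gamma$.

Represent $Q_h$ by its coefficient vector, and $Q_{h\gamma}$ by the same vector with its coordinates permuted by $\gamma$. Over all kept $h$ and all $\gamma\in\Gamma$, these vectors span a rational space of dimension at most $(\ell M)^c\le B$.

We compute a basis made of such vectors. Start with a maximal independent set among the vectors of the kept candidates. Apply the generators of $\Gamma$ to the current vectors, and add any result that is independent of them. When nothing can be added, the span is invariant under $\Gamma$ and hence is the whole space. This takes polynomial time. Output the models that correspond to the basis.

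Since $h^*$ is a $\Gamma$-translate of $h^\circ$, the function $Q_{h^*}$ is a linear combination of the functions $Q_h$ of the output models. If all of them accept $w$, then $Q_{h^*}(w)=0$, so $w\in L(h^*)$. By the union bound, some output model rejects a fresh trace with probability at most $B\cdot4B\eta=\varepsilon$. ∎

**Proof of Theorem 15.** Apply Lemma 7 with the given $\eta$. Then $G\le\Gamma$, and rigidity gives $|\Gamma|<n_0|G|$. Among the matching templates with at least $n_0$ objects of each type, choose one whose group of object permutations is largest, and output its dictionary. Let $G'\le\Gamma$ be that group, acting on tokens. The hidden template is eligible, so $|G'|\ge|G|$. Both groups thus have index less than $n_0$ in $\Gamma$.

Let $H\le G$ and $H'\le G'$ be the products of the alternating groups of the types. The group $H$ has no proper subgroup of index less than $n_0$, since each of its simple factors acts trivially on any set of fewer than $n_0$ points. Hence $H\le G'$. As $H$ equals its commutator subgroup, $H\le[G',G']=H'$. By symmetry, $H=H'$.

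The alternating factors are the minimal normal subgroups of $H$, so the types of the two dictionaries correspond. Every isomorphism between alternating groups of degree at least $7$ is induced by a bijection of the underlying sets. We can therefore identify the objects of the two dictionaries so that $H$ acts on them in the same way.

Under either dictionary, the orbits of $H$ on tokens are the action names, and the objects fixed by the stabilizer of a token are exactly its arguments. Both statements use $n_0\ge b+7$. The dictionaries thus agree on names and on the set of arguments of each token. Reorder the arguments of each name so that they agree on one of its tokens. Applying $H$ shows that they then agree on all of its tokens. ∎

**Proof of Theorem 16.** We reduce from positive 1-in-3 SAT, which asks for an assignment making exactly one variable true in each three-variable clause. This problem is NP-complete (Schaefer 1978).

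*The hypergraph.* Take a vertex for each variable that occurs, and a special vertex $z$. For each occurrence of a variable $v$, add new vertices $v',y,s,s',t,t'$ and the edges

$$\{z,s,t\},\quad\{z,s',t'\},\quad\{v,s,y\},\quad\{v',s',y\}.$$

For each clause, add the edge formed by its three copies $v'$. Let $E$ be the set of edges, and call a vertex set *exact* if it meets every edge exactly once. An exact set containing $z$ avoids $s$ and $s'$, so it contains $v$ iff it contains $v'$. It therefore gives a solution of the formula.

Conversely, a solution gives a coloring $\kappa$ in which every edge has the colors $1,2,3$. Give color $1$ to $z$, the true variables, and their copies. Give color $2$ to the false variables, and colors $2$ and $3$ to the two false copies in each clause. Give $y$ color $2$ if $v$ is true and color $1$ otherwise. The colors of $s$ and $s'$ are then forced and lie in $\{2,3\}$, and $t$ and $t'$ take the remaining colors.

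*The source.* For $i=1,2,3$, the schema $set_i(x)$ requires the static atom $ok_i(x)$ and the literal $\neg p_i$, and it adds $p_i$. The schema $reset$ requires and deletes $p_1,p_2,p_3$.

Suppose the formula has a solution. Use the vertices as objects, and let the token of $set_{\kappa(v)}(v)$ be $v$. The other $set$ actions get dummy tokens. The source picks an edge uniformly. In the initial state, the true atoms are $p_1,p_2,p_3$ and $ok_{\kappa(v)}(v)$ for the three vertices $v$ of the edge.

A uniform walk of length five then consists of $reset$, the three vertices in random order, and $reset$. These $6|E|$ traces are equally likely and can be sampled without knowing $\kappa$.

*Extracting a solution.* Run the learner with $\varepsilon=1/(7|E|)$ and $\rho=\delta=1/3$. Under the guarantee of either theorem, a successful output accepts all $6|E|$ traces. It also rejects the test $reset,s,t,reset$ for an edge $\{z,s,t\}$.

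Lemma 5 holds for every well-formed propositional model. So the output has an atom $e\in At(reset)$ with

$$x_e(reset)+x_e(s)+x_e(t)\ne0,\qquad x_e(reset)+\sum_{v\in f}x_e(v)=0\ \text{ for all }f\in E .$$

Complementing $e$ if needed, assume that it is false after $reset$. Every vertex directly follows $reset$ in some accepted trace, so $x_e(v)\in\{0,1\}$ for all vertices $v$. The displayed relations force $x_e(z)=1$, and then $x_e(reset)=-1$. Hence $\{v:x_e(v)=1\}$ is exact and contains $z$.

On an arbitrary formula, run the learner up to its time bound, try each atom of its output with both signs, and check the resulting assignments. This finds a solution with probability at least $2/3$ if one exists, and never reports one otherwise. Thus $\mathrm{RP}=\mathrm{NP}$. ∎
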